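# Stars Govern the Bias of Multi-Run Edge Sampling in Supervised Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised causal learning often generates a graph by sampling its edges independently from predicted marginals. Zhang et al. (2025) showed that on a star this leaves the true Markov Equivalence Class (MEC) with probability up to $1-2/e$, even for a perfect network. They also noted that the autoregressive alternative takes quadratically many network runs. We determine the trade-off between these extremes. Our decoders make $R$ runs. In each run they choose edges adaptively, draw them independently from the exact conditional marginals of a distribution with full support on one known MEC, and keep the draws. For $d$ variables and $(\log d)^{23}\le R=o(d)$, the best decoder stays in the class with worst-case probability $\exp(-(\kappa+o(1))d/R^2)$, where $\kappa=0.3214\ldots$ is explicit. Forests of stars attain this bound. For each individual class, the number of runs needed for zero bias is, up to polylogarithmic factors, the largest number of covered edges leaving one node. For the uniform distribution on any class, $\tilde O(\sqrt d)$ runs also suffice for small KL divergence.

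## 1 Introduction

Supervised causal learning trains a network on simulated data to predict causal graphs. A Node-Edge model such as AVICI (Lorch et al., 2022) runs once and samples all edges independently. An autoregressive model such as CSIvA (Ke et al., 2023) runs once per adjacency entry.

Zhang et al. (2025) object to the first design because it is biased, and to the second because it is slow. Their example of bias is a star in which at most one edge may point to the center. Independent draws can send two edges inward and create a false v-structure.

The natural repair is to run the network several times, drawing some edges in each run and conditioning on them afterwards. We ask how far this repair can go, assuming exact marginals on a known MEC and draws that are never revised.

First, we find the worst case over all classes, including the constant. With $R\sim\gamma\sqrt d$ runs, the worst-case bias of the best decoder converges to
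$$1-e^{-\kappa/\gamma^2},\qquad \kappa=0.3214\ldots$$
For example, a bias of 5% takes asymptotically about $2.5\sqrt d$ runs.

Second, we show that stars are the only substantial obstruction. A class can have $\Theta(d^2)$ undirected edges, coupled by acyclicity and by long chains of forced orientations. Even so, decoding it reduces to polylogarithmically many risk-free runs and $O(\log^2d)$ batches of disjoint stars. This determines the cost of zero bias for every class, up to polylogarithmic factors.

Third, for the uniform distribution on a class, we approximate the whole distribution in $\tilde O(\sqrt d)$ runs. The general bounds for parallel decoding that we know guarantee only $\tilde O(d)$.

## 2 Background and Related Work

An MEC $\mathcal M$ consists of all DAGs with a given skeleton and set of v-structures. The undirected edges of its CPDAG form a chordal graph $H$. Members of $\mathcal M$ correspond to the *acyclic moral orientations* (AMOs) of $H$, that is, orientations without cycles or v-structures. Nodes in one component of $H$ have the same parents along the directed CPDAG edges (Andersson et al., 1997).

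An arc $v\to x$ is *covered* if $\mathrm{pa}(x)=\mathrm{pa}(v)\cup\{v\}$. Reversing a covered arc preserves the MEC, and such reversals connect any two members (Chickering, 1995). We write $\sigma(\mathcal M)$ for the largest number of covered arcs leaving one node in one member of $\mathcal M$. Throughout, $d\ge2$ and $\log$ has base 2.

### 2.1 Related Work

Our decoders are the unmasking algorithms of masked diffusion. Li and Cai (2025), Lavenant and Zanella (2025), and Chen et al. (2025) bound their KL error by total correlation or dual total correlation. Both quantities are $\Theta(d)$ already for disjoint three-node chains. We use the information-profile method of the latter two papers in Lemma A4.1. Bansal et al. (2026) study parallel unmasking of graph walks, and Tsui et al. (2026) relate exact schedules to treedepth.

Wen et al. (2026) prove lower bounds against adaptive schedules for several families. As we recall it, their examples include a square-root law in KL for independent one-hot blocks. A star forest is nearly that distribution, so we claim no novelty for the order of our KL lower bound. Our contributions are the sharp constant and the upper bounds for every MEC.

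Choo et al. (2022) and Choo and Shiragur (2023) orient causal graphs using covered edges and clique separators. Their answers come from one true DAG, so simultaneous answers never conflict. Preventing such conflicts is our main difficulty.

We also borrow several tools. Our cells are the buckets of Perković (2020) and Wienöbst et al. (2023). Our sets $F(C)$ are close to the flowers of Wienöbst et al. (2021). We use the standard imset of Studený (2005) and the odds-summing idea of Bruss (2000).

## 3 Limitations of Multi-Run Edge Sampling

**Definition 3.1.** Let $Q$ be a distribution with full support on an MEC $\mathcal M$. In each of its $R$ runs, a *decoder* chooses a set of skeleton edges not yet drawn. The choice may depend on $Q$, on earlier draws and on private randomness. The chosen edges are oriented independently, each by its marginal under $Q$ given all earlier runs. Every edge must be drawn by run $R$. The decoder *fails* if the drawn arcs lie in no member of $\mathcal M$.

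Let $b(Q,R)$ be the least failure probability. Let $\beta(d,R)$ be its supremum over all classes on $d$ nodes and all such $Q$.

**Remark.** For $R=1$ this is the error studied by Zhang et al. The definition excludes thresholding, rejection and symbolic completion of the graph, such as the post-processing in their method SiCL. Computation between runs is not counted.

Our first result extends their constant to any number of runs.

**Proposition 3.1.** *Over all stars without v-structures and all $Q$, the supremum of $b(Q,R)$ is $b_R$, where*
$$b_1=1-2/e,\qquad b_{R+1}=1-e^{-b_R}.$$
*In particular, $b_R\sim2/R$.*

Ten runs still leave a bias of about $0.12$. It is worse to split the nodes into many stars, each too large to be drawn one edge at a time. Let $\lambda_*=9.68\ldots$ be the root in $(6,10)$ of $\lambda/4+3/2=\ln(\lambda^3/18)$, and put
$$\kappa=\frac{(\lambda_*+6)^3}{128\,\lambda_*^2}=0.3214\ldots$$

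**Proposition 3.2.** *There are star forests on $d$ nodes whose uniform distributions $Q$ satisfy:*

*(a) $1-b(Q,R)\le\exp(-d/(150R^2))$ whenever $d\ge3R$;*

*(b) $1-b(Q,R)\le\exp(-(\kappa-o(1))d/R^2)$ when $R\to\infty$ and $R=o(d)$.*

The stars in (b) have about $2.47R$ leaves. Stars also give an obstruction inside an arbitrary class.

**Proposition 3.3.** *If $R<\sigma(\mathcal M)$, then $b(Q,R)>0$.*

Appendix A1 contains the proofs.

## 4 The Decoding Method

### 4.1 Overall Workflow

The central tool, Theorem A2.1, reduces any class to two kinds of batches. In a *free batch*, every combination of directions is valid. A *star batch* consists of disjoint stars and is valid when each star has at most one inward arc.

Used directly, this reduction divides the runs among $O(\log^2 d)$ star batches and loses the constant. We therefore split $H$ into a core, whose large stars are few, and small components attached to it. Decoding has four phases.

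1. Decode the core by the reduction.
2. Decode the small components as if they all followed the core.
3. In one star batch, find the components that point into the core.
4. Decode the core together with those components by the reduction.

Phase 3 receives almost all runs and accounts for almost all of the bias.

### 4.2 Guarantees

All three theorems concern the decoders of Definition 3.1.

**Theorem 4.1 (Worst-Case Bias).** *If $d\to\infty$ and $(\log d)^{23}\le R=o(d)$, then*
$$1-\beta(d,R)=\exp\!\Big(-(\kappa+o(1))\frac d{R^2}\Big).$$

**Theorem 4.2 (Zero Bias).** *For any $\mathcal M$ and $Q$, let $R_0$ be the least $R$ with $b(Q,R)=0$, and let $\sigma=\sigma(\mathcal M)$. Then*
$$\sigma\le R_0\le O(\sigma\log^2d+\log^6d),\qquad R_0\le\sigma+O(d^{2/3}\log^4d).$$
*Hence the maximum of $R_0$ on $d$ nodes is $(1+o(1))d$.*

The decoders behind these theorems aim to stay in the class and need not reproduce $Q$. A different decoder does reproduce it when $Q$ is uniform. This is the posterior within a class under a uniform DAG prior and a score-equivalent likelihood.

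**Theorem 4.3 (Uniform Sampling).** *There is a constant $C$ such that, for the uniform distribution $Q$ on any MEC and any $R\ge C\log^3d$, some decoder has output law $P$ with*
$$\mathrm{KL}(Q\|P)\le C\,d\log^8d\,/R^2.$$
*If $d\ge3R$, some class forces $\mathrm{KL}(Q\|P)\ge d/(150R^2)$ for every decoder.*

The proofs are in Appendices A2–A4.

## 5 Conclusion

The star of Zhang et al. accounts for the bias of multi-run edge sampling in general. Star forests attain the worst-case exponent, and stars of covered edges control the cost of zero bias in each class. Our upper bounds are asymptotic, and we have not optimized their logarithmic factors. We leave open the sharp KL rate, the approximation of non-uniform distributions in KL, and the effect of inexact marginals.

# Appendix

## A1 Proofs for Stars

Call an edge drawn toward the center a *hit*. One hit determines the rest of a star, and two hits cause failure. Deterministic decoders suffice to minimize failure.

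When several stars are decoded together, draws in one star can change the marginals in another. We therefore study a game in which the marginals are adversarial. With $t$ edges and $r$ runs left, an adversary announces hit probabilities $p_1,\dots,p_t<1$ with $\sum p_i\le1$. The decoder picks a block $I$ of edges, which produces $\xi$ hits. The failure value is
$$\phi(t,r)=\sup_p\min_I\big[\Pr(\xi\ge2)+\Pr(\xi=0)\,\phi(t-|I|,r-1)\big],$$
with $\phi(0,r)=0$ and $\phi(t,0)=1$ for $t>0$. Singleton blocks give $\phi(t,r)=0$ for $t\le r$.

### A1.1 A Single Star

**Lemma A1.1.** *For $b\in(0,1]$ and any $p$, either the full block has $\Pr(\xi\ge2)\le1-e^{-b}$, or some block has $\Pr(\xi\ge2)+b\Pr(\xi=0)\le1-e^{-b}$. Consequently $\phi(t,r)\le2/(r+2)$.*

*Proof.* Put $o_i=p_i/(1-p_i)$. If $\sum o_i<b$, the full block has $\Pr(\xi=0)\ge e^{-b}$.

Otherwise add edges until their odds sum to at least $b$. Let $o$ be the last odds and $s<b$ the preceding sum. Then
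$$\Pr(\xi=1)+(1-b)\Pr(\xi=0)=\frac{1-b+s+o}{\prod_{i\in I}(1+o_i)}\ge e^{-s}\Big(1-\frac{b-s}{1+o}\Big)\ge\frac{e^{-s}}{1+b-s}\ge e^{-b}.$$
The last claim follows by induction from $1/(1-e^{-b})\ge1/b+1/2$. ∎

*Proof of Proposition 3.1.* Proposition 3.1 of Zhang et al. (2025) states that the one-run error on stars has supremum $1-2/e$. A run without a hit leaves a smaller star, so Lemma A1.1 gives the upper bound by induction.

For the lower bound, take the uniform distribution with $n\to\infty$ leaves. Each hit probability is $1/(n+1)$, and the case $R=1$ is the Poisson limit. For $R>1$, pass to a subsequence on which the optimal first block has size $(y+o(1))n$.

If $y=1$, the limiting failure probability is at least $b_1\ge b_R$. If $y<1$, induction bounds it below by
$$1-e^{-y}(1+y-b_{R-1})\ge1-e^{-b_{R-1}}.$$
Finally, $b_R\to0$ and $1/b_{R+1}-1/b_R\to1/2$. ∎

### A1.2 The Constant $\kappa$

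For $\lambda\ge1$, let $k\ge2$ satisfy $\binom k2\le\lambda<\binom{k+1}2$. Define
$$\rho=\frac1k+\frac{k-1}{2\lambda},\qquad c=\frac12\sum_{j=2}^k\ln\frac{\lambda}{\binom j2},\qquad a=\lambda\rho .$$
These are continuous functions of $\lambda$, and $\rho$ decreases from 1 to 0. Between breakpoints,
$$c'=-\lambda\rho'=\frac{k-1}{2\lambda}\le\frac1k=a'.$$
Since $a(1)=1$ and $c(1)=0$, we obtain the first of the following relations. The other two are direct from the definitions:
$$a-c\ge1,\qquad ka=\lambda+\binom k2,\qquad \frac2{k+1}<\rho\le\frac2k.\tag{1}$$
Also,
$$\int_0^1\min_{j\ge1}\Big(\frac{j-1}{2x}+\frac\lambda j\Big)dx=c+\lambda\rho,\tag{2}$$
because the minimizing $j$ satisfies $\binom j2\le\lambda x<\binom{j+1}2$.

The derivative of $\rho^2c$ has the sign of $a-2c$. On $[1,3]$ this equals $(\lambda+1)/2-\ln\lambda>0$. For $\lambda>3$ it strictly decreases, since its derivative is $1/k-(k-1)/\lambda<0$. It changes sign in $(6,10)$, where $k=4$, at $\lambda_*$. Therefore $\max_\lambda\rho^2c=\kappa$.

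**Lemma A1.2.** *Uniformly in $n$, $\phi(n,r)\le(\kappa+O(1/r))\,n/r^2$.*

*Proof.* The case $n\le r$ is immediate. The case $n>7r$ follows from Lemma A1.1, as $2/7<\kappa$. Assume $r<n\le7r$ and that $r$ is large.

*Strategy.* Suppose $t$ edges and $s<t$ runs remain. Choose $\lambda$ with $\rho=s/t$, and let $k$ be as above. Put $\mu=\sum p_i$ and $m=\min(k/\mu,2k^2)$. Choose $J\in\{\lfloor m\rfloor,\lceil m\rceil\}$ with mean $m$, and draw a uniformly random block of size $J$. Once $t\le s$, use singletons.

By (1), $J\ge k\ge t/s+1/2$. So each run without a hit lowers $t/s$ by at least $1/(2(s-1))$. Every visited position with $t>s$ therefore has
$$t\le7s,\qquad s\ge e^{-12}r,\qquad k\le14,\qquad J\le392.$$
Such a run also lowers $t-s$ by at least one.

*One run.* Given $J$, averaging over the block gives
$$\Pr(\xi\ge2)\le\binom J2\frac{\mu^2}{t^2},\qquad \Pr(\xi=0)\le1-\frac{J\mu}t+O(r^{-2}).$$
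Thus all positions with $t-s\le392$ together contribute $O(r^{-2})$ to failure.

At the other positions use the potential $f(t,s)=c/t$. Its derivatives are $f_t=(a-c)/t^2$ and $f_s=-\lambda/t^2$. They are Lipschitz with constant $O(r^{-3})$ in the relevant region. Taylor expansion yields
$$\Pr(\xi\ge2)+\mathbb E\big[1_{\xi=0}\,f(t-J,s-1)\big]\le f(t,s)+\Delta/t^2+O(r^{-3}),$$
where
$$\Delta=\mu^2\,\mathbb E\binom J2-m\mu c-m(a-c)+\lambda.$$

If $m=k/\mu$, then $\operatorname{Var}J\le m-k$ and $k(1-\mu)\le m-k$. The first term of $\Delta$ is therefore at most $\binom k2+m-k$. By (1),
$$\Delta\le\binom k2-ka+\lambda+(m-k)(1-a+c)\le0.$$
Otherwise $J=2k^2$ and $J\mu\le k$, so $\Delta\le k^2/2-2k^2+\lambda\le0$.

Summing over the runs gives $\phi(n,r)\le f(n,r)+O(r^{-2})$. Finally, $f(n,r)=\rho^2c\,n/r^2\le\kappa n/r^2$. ∎

### A1.3 Lower Bounds

*Proof of Proposition 3.2.* Consider a uniform star with $n$ leaves. As long as no hit occurs, a deterministic decoder draws blocks of sizes $k_1,\dots,k_R$ with sum $n$. Let $t_j$ edges remain before run $j$.

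By Bernoulli's inequality and telescoping, run $j$ is reached without a hit with probability at least $(t_j+1)/(n+1)$. Counting outcomes with exactly two hits shows that the failure probability $q$ satisfies
$$q\ge\sum_jq_j,\qquad q_j=\frac{\binom{k_j}2}{(n+1)(t_j+1)}\Big(1-\frac1{t_j+1}\Big)^{k_j}.$$
The last factor is at least $1/e$.

In a forest, the stars are independent under $Q$ and evolve independently within each run. By backward induction on the runs, the optimal success probability is the product of the optimal probabilities for the individual stars. We use $\lfloor d/(n+1)\rfloor$ stars and leave the other nodes isolated.

(a) Take $n=2R$. Then $\sum_j\binom{k_j}2\ge R$, so $q\ge1/(9eR)$. There are at least $d/(6R)$ stars, and $54e<150$.

(b) Take $\lambda=\lambda_*$ and $n=\lceil R/\rho\rceil$. Number the edges of block $j$ by $t_j-k_j+1,\dots,t_j$, and charge each of them $(n^2q_j+\lambda)/k_j$. The total charge is at most $n^2q+\lambda R$.

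Fix $\varepsilon>0$ and consider an edge numbered $xn$ with $x\ge\varepsilon$. If $k_j\le\sqrt n$, its charge is at least
$$(1-o(1))\Big(\frac{k_j-1}{2x}+\frac\lambda{k_j}\Big).$$
If $k_j>\sqrt n$, its charge exceeds $\lambda$ for large $n$, and $\lambda$ bounds the integrand in (2).

Sum the charges and let $\varepsilon\to0$. By (2), $n^2q+\lambda R\ge(c+\lambda\rho-o(1))n$, so $q\ge(c-o(1))/n$. There are $(1-o(1))d/n$ stars, and $c/n^2\sim\kappa/R^2$. ∎

*Proof of Proposition 3.3.* Let $G\in\mathcal M$ have $\sigma$ covered arcs leaving $v$. Their heads have equal parent sets and are therefore nonadjacent.

A deterministic decoder outputs $G$ with positive probability. Along that history, two of these edges are drawn in the same run. Reversing either one in $G$ gives a member of $\mathcal M$ that agrees with all earlier draws. So both are reversed with positive probability, which creates a new v-structure. ∎

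## A2 Reducing Every Class to Stars

### A2.1 Definitions and Basic Facts

We work with AMOs of a chordal graph $H$ on at most $d$ nodes. A *state* $X$ is a set of arcs contained in some AMO, and such an AMO is a *completion*. An edge is *settled* if all completions agree on it, and *open* otherwise. A node set is settled if all edges inside it are. Settled edges and directed CPDAG edges have deterministic marginals, so one final run draws them all.

A *cell* is the node set of a component of the graph of open edges. A node set is *initial* in an AMO if no arc enters it. We write $N(C)$ for the neighbors of $C$ outside $C$, and $N[v]$ for the closed neighborhood of $v$.

We use three standard facts.

- In an AMO, an induced path whose first edge points forward is directed throughout. So every connected node set has a unique source, which reaches all its nodes.
- Visit the nodes by always choosing one with the most visited neighbors, and direct edges from earlier to later nodes. This *maximum cardinality search* gives an AMO (Tarjan and Yannakakis, 1984).
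- Call the number of maximal cliques the *size* of a graph. It is at most $d$ and does not increase in induced subgraphs. A connected $H$ has a maximal clique $K$ such that $H[C\cup N(C)]$ has at most half the size of $H$ for every component $C$ of $H\setminus K$. Indeed, take a centroid of a clique tree (Blair and Peyton, 1993). We call $K$ a *centroid*.

**Lemma A2.1 (Cells).**

*(a) The nodes of a cell have the same parents outside it. The completions of $X$ are obtained by choosing, freely for each cell $B$, a completion of $X|_B$ in $H[B]$.*

*(b) Suppose $H$ is a single cell and $K$ is a maximal clique. Every order of $K$ that respects $X|_K$ occurs in a completion in which $K$ is initial.*

*Proof.* (a) Let $p\notin B$ point to $y\in B$, and let $yz$ be open. Some completion has $z\to y$, so $p$ and $z$ are adjacent. Their edge is settled. Another completion has $y\to z$, so $p\to z$. Hence $p$ points to all of $B$.

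It follows that a directed cycle among cells would give a cycle of settled arcs. It also follows that outside parents are adjacent to all inside parents. So any choices inside the cells combine into an AMO.

(b) We claim that $N[v]\subseteq N[u]$ for every arc $u\to v$ of $X$. Otherwise some component $D$ of $H\setminus N[u]$ is adjacent to $v$. Induced paths starting with $u,v$ make all of $D$ descendants of $u$. An arc from $D$ to a node $s\notin D$ would force $s\to u$ and close a cycle. So all boundary edges of $D$ are settled, which is impossible in a single cell.

Now run maximum cardinality search. Start with $K$ in the given order, and break later ties by a topological order of some completion. Consider an arc $u\to v$ of $X$. If $v\in K$, then $u\in K$ by the claim and maximality. If neither is in $K$, the claim and the tie rule ensure that $u$ is visited first. Thus the result contains $X$. ∎

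Call a connected set $C$ *attached* if $N(C)$ is a nonempty clique. Let $F(C)$ be the set of nodes of $C$ adjacent to all of $N(C)$.

**Lemma A2.2 (Attached Sets).** *For attached $C$, the set $F(C)$ is nonempty and connected. In any AMO:*

*(a) If no arc leaves $C$, the source of $C$ has parent set $N(C)$. In this case, reorienting $F(C)$ by any AMO of $H[F(C)]$ gives another AMO.*

*(b) If an arc leaves $C$, the source of $F(C)$ points to the last node of $N(C)$. In this case, no arc leaves any attached set that is disjoint from $C$ and has the same neighborhood.*

*Proof.* (a) A shortest path through $C$ from a node of $N(C)$ to the source of $C$ is directed, so it is a single edge.

No arc enters $F(C)$ from $C\setminus F(C)$, since it would form a v-structure with a node of $N(C)$. Hence directed paths from the source to nodes of $F(C)$ stay in $F(C)$, which is therefore connected. For the same reason, reorienting $F(C)$ creates no cycle or v-structure.

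Maximum cardinality search on $H[C\cup N(C)]$, starting with $N(C)$, gives an AMO in which no arc leaves $C$. This proves the first assertion in general.

(b) Let an arc leave $C$ from $x$, and let $v$ be last in $N(C)$. A shortest path from $v$ to $x$ through $C$ cannot start forward, as this would close a cycle. So some $y\in C$ points to $v$. The parents of $v$ form a clique, so $y\in F(C)$. By acyclicity, the source of $F(C)$ also points to $v$. A second such set would give $v$ two nonadjacent parents. ∎

**Definition A2.1 (Batches).** A *free batch* is a set of edges every orientation of which extends the state to a state. A *star batch* is a family of node-disjoint stars of open edges that, in one common completion, are covered arcs leaving the centers. An answer to it is *clean* if each star has at most one hit.

A clean answer extends the state to a state, because node-disjoint covered arcs can be reversed one after another. By Lemma A2.1(a), batches of the same kind in different cells combine into one batch. We pad simultaneous procedures with empty batches so that they follow a common timetable.

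### A2.2 Sorting a Clique

A state is *$w$-tame* if the nodes can be partitioned into a marked set $U$ and *layers* such that:

- every clique inside $U$ is a union of at most $w$ settled cliques;
- every layer is settled;
- no arc of the state joins two different layers.

**Lemma A2.3.** *In a $w$-tame state with a single cell, a maximal clique $K$ can be settled by $O(w^2\log^2d+\log^3d)$ free batches inside $K$.*

*Proof.* By Lemma A2.1(b), the possible orders of $K$ are exactly the linear extensions of the arcs inside $K$.

We first show how to sort a subset $A\subseteq K$ that is a union of $w\ge1$ chains. Take the median of a longest chain. Locate it in every other chain by binary search, using one open comparison per batch. Then recurse simultaneously below and above it.

Each part has at most $(1-1/(2w))|A|$ nodes, so this takes $O(w^2\log^2d)$ batches. The batches are free, because the parts are totally ordered relative to each other and every linear extension on $A$ extends to $K$.

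Apply this procedure to $A=U\cap K$. Next apply it simultaneously to the sets $A\cup\Lambda$, where $\Lambda$ ranges over the intersections of layers with $K$. Each such set is a union of two chains. Then pair up the sets $\Lambda$, sort each $A\cup\Lambda\cup\Lambda'$, and repeat with the merged sets.

No arc joins the non-$A$ parts of different simultaneous calls. Their orders agree on $A$, so they can always be interleaved into a valid order of $K$. Hence the combined batches are free. ∎

### A2.3 Halving a Cell

A state is *ripe at* a possibly empty clique $Z$ if $F(C)$ is settled for every attached set $C$ disjoint from $Z$. It is *ripe* if it is ripe at some clique. Adding arcs preserves ripeness.

**Lemma A2.4.** *The restriction of a ripe state to any cell $B$ is ripe in $H[B]$.*

*Proof.* Let $\Pi$ be the clique of outside parents of $B$. All other boundary edges of $B$ point outward. For each component $E$ of $H\setminus(B\cup\Pi)$, the set $N(E)\cap B$ is a clique. Otherwise an induced path through $E$ would leave $B$ and be directed back into it.

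Let the state be ripe at $Z$. This clique meets at most one such $E$. Put $Z_B=N(E)\cap B$ if it does, and $Z_B=Z\cap B$ otherwise. In both cases $Z\cap B\subseteq Z_B$.

Let $C$ be attached in $H[B]$, with neighborhood $S$ there, and disjoint from $Z_B$. Add to $C$ all components $E$ adjacent to it. The resulting set $C^+$ avoids $Z$, and its neighborhood in $H$ is the clique $S\cup\Pi$. So $F(C^+)$ is settled. It contains $F(C)$ as computed in $H[B]$. ∎

**Lemma A2.5.** *Let $H$ be a single cell in a ripe, $w$-tame state. After $O(w^2\log^2d+\log^3d)$ free batches and one cleanly answered star batch, the state is $(w+1)$-tame, and every cell with an edge has at most half the size of $H$.*

*Proof.* Let the state be ripe at $Z$. Sort a centroid $K$ as $v_1,\dots,v_k$, and put $P_j=\{v_1,\dots,v_j\}$. Call a set *sealed* if no arc leaves it in any completion. No cell crosses the boundary of a sealed set.

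Let $C$ be a component of $H\setminus K$. If an arc can leave $C$, then by Lemma A2.2(b) a node of $C$ can point to the last node $v_j$ of $N(C)$. This forces $N(C)=P_j$. So components whose neighborhood is not a prefix are sealed.

At most one component $C_0$ meets $Z$. For each other $C$ with $N(C)=P_j$, the set $F(C)$ is settled. Let $f_C$ be its source. In a completion with $K$ initial, all arcs $v_j\to f_C$ are covered, by Lemma A2.2(a). Draw the open ones as a star batch.

Now $C$ is sealed if $v_j\to f_C$. Otherwise call $C$ a *winner* at $j$.

Let $C$ win at $j$, and let another component $C'$ have $N(C')=P_{j'}$ with $j'\ge j$. By Lemma A2.2(b), the component of $H\setminus P_j$ containing $C'$ is sealed. So no cell meets both $C$ and $C'$.

It remains to separate $C_0$, when $N(C_0)=P_i$, from any winners at indices above $i$. These winners lie in the component $C^*$ of $H\setminus P_i$ containing $v_{i+1}$. Since $C^*$ avoids $Z$, the set $F(C^*)$ is settled. Draw the edge between its source and $v_i$ if it is open. By Lemma A2.2(b), one direction seals $C^*$ and the other seals $C_0$.

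Every cell now meets at most one component $C$. Since $K$ is settled, a cell with an edge lies in some $C\cup N(C)$, which gives the size bound. Every new arc has an endpoint in $K$, so marking $K$ gives $(w+1)$-tameness. ∎

### A2.4 The Reduction

**Theorem A2.1.** *Suppose every arc of a state $X$ has an endpoint in a set $U$, and every clique inside $U$ is a union of at most $w$ settled cliques. Then all edges can be settled by $O((w+\log d)^2\log^4d)$ free batches and $O(\log^2d)$ star batches, provided the answers are clean.*

*Proof.* We treat cells simultaneously, so assume $H$ is a single cell. Let $Z$ be a centroid.

Temporarily direct all boundary edges of $Z$ outward. This gives a state by Lemma A2.1(b). Recursively and simultaneously settle its cells outside $Z$, each of which has at most half the size of $H$. The batches used remain valid without the temporary arcs.

Let $X_1$ consist of $X$ and the answers, without the temporary arcs. It is $w$-tame: take as layers the cells just settled, with $U$ removed, and the single nodes of $Z\setminus U$. Moreover,

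> (∗) completions of $X_1$ with $Z$ initial exist, and they agree outside $Z$.

We claim that $X_1$ is ripe at $Z$. Let $C$ be attached and disjoint from $Z$. Since $F(C)$ is nonempty and $Z$ is maximal, $Z\not\subseteq N(C)$. Let $E$ be the component of $H\setminus N(C)$ meeting $Z$, and put $S=N(E)$. Let $C'$ be the component of $H\setminus S$ containing $C$. Then $N(C')=S$, the set $C'$ avoids $E$ and $Z$, and $F(C)\subseteq F(C')$.

Take a completion $G$ with $Z$ initial. Suppose an arc leaves $C'$. By Lemma A2.2, a node of $C'$ then points to the last node of $S$, which is an ancestor of all of $E$. Since $E$ meets $Z$, this contradicts that $Z$ is initial.

So Lemma A2.2(a) lets us reorient $F(C')$ in $G$ as in any other completion of $X_1$. The result is a completion with $Z$ initial. By (∗), $F(C')$ is settled, which proves the claim.

By Lemma A2.4, we can now apply Lemma A2.5 repeatedly in all cells. After $O(\log d)$ applications every edge is settled. The tameness parameter stays at most $w+O(\log d)$. The recursion has depth $O(\log d)$, which gives the stated counts. ∎

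## A3 Proofs of Theorems 4.1 and 4.2

### A3.1 Executing Batches

A free batch takes one run. In a star batch, the leaves of each star are nonadjacent. So, until that star has a hit, its hit probabilities sum to at most 1. Each is below 1 by full support.

Play the game of Appendix A1 in all stars at once. Draws are independent given the history. By backward induction, stars with $n_1,n_2,\dots$ leaves are answered cleanly in $r$ runs with probability at least
$$\prod_i\big(1-\phi(n_i,r)\big).\tag{3}$$
Every $n_i$ is at most $\sigma$, so $r=\sigma$ makes this probability 1. Theorem A2.1 with the empty state gives $R_0=O(\sigma\log^2d+\log^6d)$. Proposition 3.3 gives $R_0\ge\sigma$.

### A3.2 The Four Phases

Fix an AMO $G_0$ and an integer $L\ge1$. The *core* $W$ consists of the nodes with more than $L$ descendants in $G_0$, counting the node itself. It is initial in $G_0$.

Each component of $H\setminus W$ has at most $L$ nodes, since its source reaches them all. Its neighborhood is a clique, since otherwise an induced path through it would be directed back into $W$.

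**Phase 1.** Apply Theorem A2.1 to $H[W]$. Every AMO of $H[W]$ extends to $H$ by $G_0$, so the batches are valid in $H$.

**Phase 2.** Temporarily direct all boundary edges of $W$ outward. In each run, draw one edge per component that is open under this assumption. These batches are free by Lemma A2.1(a).

After at most $L^2$ runs, exactly one completion $G$ has $W$ initial. By this uniqueness and Lemma A2.2(a), $F(C)$ is settled for each attached component $C$, even without the temporary arcs.

**Phase 3.** Draw all covered arcs of $G$ from $W$ to its complement as one star batch. Their heads are sources of components. Call a component a *winner* if its arc is reversed. Components with equal neighborhoods use the same star, so at most one of them wins.

We claim that all edges meeting a non-winner $C$ are now settled as in $G$. Suppose an arc leaves $C$ in some completion. There the source $f$ of $F(C)$ points to the last node $v$ of $N(C)$. So $f$ is adjacent to all parents of $v$ in $W$, and
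$$\mathrm{pa}_G(f)=N(C)=\mathrm{pa}_G(v)\cup\{v\}.$$
Thus $v\to f$ was in the batch and $C$ is a winner, a contradiction.

Hence no arc leaves $C$ in any completion. The orientation of the edges meeting $C$ can then be substituted into $G$, and uniqueness proves the claim.

**Phase 4.** Let $H'$ be induced by $W$ and the winners. Apply Theorem A2.1 to $H'$ with all nodes marked. We may take $w=L+1$, since $W$ is settled and a clique meets at most one component. Completions on $H'$ extend to $H$ by $G$, so the batches are valid in $H$.

### A3.3 Counting Large Stars

For an AMO and a node set $S$, put
$$u(S)=\#\{x:\mathrm{pa}(x)=S\}-\#\{x:\mathrm{pa}(x)\cup\{x\}=S\}.\tag{4}$$
A covered reversal leaves $u$ unchanged, so $u$ depends only on the graph. Up to sign and two terms, it is the standard imset. The second count is at most 1.

**Lemma A3.1.** *Every star batch of Phases 1 and 4 satisfies $\sum_i(n_i-L-2)_+\le d/L$.*

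*Proof.* For nonempty $S$, let $m(S)$ count the core nodes with parent set $S$ in $G_0$. Link each node to its last parent in $G_0$. Parent sets are cliques, so descendants in this forest are exactly descendants in $G_0$.

The leaves of the forest restricted to $W$ have disjoint sets of more than $L$ descendants. So there are at most $d/L$ such leaves. Nodes with equal parent sets are siblings, and therefore
$$\sum_S(m(S)-1)_+\le d/L.$$

At most $L$ nodes of winners have parent set $S$ in $G_0$. If $S\subseteq W$, such a node is the source of a winner with neighborhood $S$, and there is at most one. Otherwise all such nodes lie in one component.

Apply (4) in $H[W]$ or $H'$. In any AMO of either graph, at most $m(S)+L+1$ nodes have parent set $S$. In the completion defining a star batch, the leaves at center $v$ have parent set $\mathrm{pa}(v)\cup\{v\}$. Different centers give different sets, and the bound follows. ∎

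*Proof of Theorem 4.1.* Take $L=\lceil\log^9d\rceil$. Give each star batch of Phases 1 and 4 exactly $r=\lfloor R/\log^3d\rfloor$ runs. For large $d$ we have $r\ge2(L+2)$.

By Lemma A3.1, such a batch has at most $2d/(Lr)$ stars with more than $r$ leaves. By (3) and Lemma A1.1, it succeeds with probability at least $\exp(-4d/(Lr^2))$, whatever the earlier history. There are $O(\log^2d)$ such batches, so together they contribute a factor $\exp(-o(d/R^2))$.

Everything outside Phase 3 takes $O(r\log^2d+L^2\log^4d)=o(R)$ runs. Give the remaining runs to Phase 3. Its stars have at most $d$ leaves in total. By (3) and Lemmas A1.1 and A1.2, it succeeds with probability at least $\exp(-(\kappa+o(1))d/R^2)$.

All these bounds are uniform in $\mathcal M$ and $Q$. Proposition 3.2(b) gives the matching bound. ∎

*Completion of the proof of Theorem 4.2.* Take $L=\lceil d^{1/3}\rceil$. Give $\lceil d/L\rceil+L+2$ runs to each star batch of Phases 1 and 4, and $\sigma$ runs to Phase 3. Every star can then be drawn one edge at a time. The total is $\sigma+O(d^{2/3}\log^4d)$ runs. Finally, $\sigma\le d-1$, with equality for a single star. ∎

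## A4 Proof of Theorem 4.3

Write $\mathsf H$ for entropy in nats. For a deterministic decoder, the chain rule expresses $\mathrm{KL}(Q\|P)$ as the expected sum, under $Q$, of the run *costs*
$$\sum_{e\in\text{block}}\mathsf H(e\mid\text{history})-\mathsf H(\text{block}\mid\text{history}).$$
For a randomized decoder, the expected total cost is an upper bound, by convexity.

**Lemma A4.1.** *Suppose the law of $Y\in\{0,1\}^n$, with $n\le d$, is pointwise at most a sum of $T$ product laws. For $r$ at least a sufficiently large multiple of $\log d$, $Y$ can be drawn in $r$ runs at expected cost $O(\log T\log d/r)$.*

*Proof.* Let $\Theta$ index the product law $\nu_\theta$ that maximizes $\nu_\theta(Y)$. Then
$$nh:=\sum_i\mathsf H(Y_i\mid\Theta)\le\mathbb E[-\ln\nu_\Theta(Y)]\le\mathsf H(Y)+\ln T.$$
Order the coordinates uniformly at random. Let $h_t$ be the average entropy of the $t$-th coordinate given the earlier ones. This sequence is nonincreasing. Define $g_t$ in the same way, conditioning also on $\Theta$.

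We have $g_t\le\min(h_t,h)$, $\sum_t(h_t-g_t)\le\ln T$ and $\sum_t(h-g_t)\le2\ln T$. Hence $\sum_t|h_t-h|\le3\ln T$.

Put $\omega_t=\min(t,n-t)$ and fix $\delta\in(0,1]$. Let a block starting at position $s$ have length $1+\lfloor\delta\omega_s/2\rfloor$. This gives $O(\delta^{-1}\log d)$ blocks. The number $\ell_t$ of positions after $t$ in its block is at most $\delta\omega_t$. The expected cost is
$$\sum_{t<n}\ell_t(h_t-h_{t+1})\le\delta\sum_{t\le n}(\omega_t-\omega_{t-1})(h_t-h)\le3\delta\ln T.$$
Choose $\delta$ to be a suitable multiple of $(\log d)/r$. ∎

**Lemma A4.2.** *In a uniform AMO, the law of the parent indicators of any node $v$ is pointwise at most a sum of $d^3$ product laws.*

*Proof.* In any AMO, take a maximal directed path $x_1\to\dots\to x_m$ of covered arcs through $v$, possibly with $m=1$. Put $S=\mathrm{pa}(x_1)$ and $K=S\cup\{x_1,\dots,x_m\}$. Maximality gives $u(S)>0$ and $u(K)<0$ in (4). The function $u$ is positive on at most $d$ sets and negative on at most $d$ sets. So at most $d^2$ pairs $(S,K)$ occur over all AMOs.

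Fix such a pair, and condition on the event that $K\setminus S$ forms a covered path whose first node has parent set $S$. Covered reversals swap consecutive nodes and preserve this event, so the order of the path is uniform.

For $A\subseteq K\setminus(S\cup\{v\})$ with $|A|=j$, the conditional probability that $\mathrm{pa}(v)=S\cup A$ is therefore $1/\big(m\binom{m-1}j\big)$.

Let $\nu_{S,K,j}$ include $S$ surely, include each node of $K\setminus(S\cup\{v\})$ independently with probability $j/(m-1)$, and include nothing else. For $m=1$ it is the point mass at $S$. The corresponding binomial distribution has mode $j$ among $m$ values. Hence
$$\nu_{S,K,j}(S\cup A)\ge\frac1{m\binom{m-1}j}.$$
A union bound over the pairs $(S,K)$ finishes the proof. ∎

*Proof of Theorem 4.3.* We may assume $R\le d^2$, since otherwise sequential sampling is exact.

*Decoder.* There are $\lceil\log d\rceil+1$ epochs. At the start of an epoch, choose a centroid in every cell. Then perform $O(\log d)$ steps. In a step, consider each current cell that has an edge and meets a chosen centroid. Pick a uniformly random pivot in that intersection, and draw all edges at the pivot inside the cell. A final run draws all remaining edges.

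Each pivot becomes a singleton cell, so no drawn arc lies inside a cell at the start of a step. By Lemma A2.1(a), the cells then carry independent uniform AMOs, and their costs add.

*Progress.* Parents and children of a pivot end up in different cells. Fix the AMO and a node of a chosen centroid. Until this node becomes a singleton cell, each step shrinks the number of centroid nodes in its cell by a factor of at most $3/4$ in expectation, as in quicksort.

So, with a large enough constant, an epoch makes all centroid nodes singletons except with probability $d^{-7}$. When it does, the sizes of the cells with an edge are halved. All edges are therefore settled before the final run except with probability $d^{-6}$. That run has expected cost at most $d^{-4}\le d/R^2$.

*Cost.* Give each step $r=\Theta(R/\log^2d)$ runs. A cell with at most $r$ nodes draws its pivot edges one at a time, at no cost. At most $d/r$ cells are larger. By Lemmas A4.1 and A4.2, each of them costs $O(\log^2d/r)$. Over the $O(\log^2d)$ steps, the total is
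$$O(d\log^4d/r^2)=O(d\log^8d/R^2).$$

The lower bound follows from $\mathrm{KL}(Q\|P)\ge-\ln P(\mathcal M)$ and Proposition 3.2(a). ∎
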